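# How Wide Can a Sparse Autoencoder Be and Still Recover Features?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse autoencoders (SAEs) are widened to find more features, but width also lets the objective choose cheaper codes that ignore them. We locate the width at which this happens for affine-ReLU SAEs with an $L_1$ penalty. Our source has $F\gg d$ independent, equally frequent, nonnegative features on random directions in $\mathbb R^d$. On average $k$ are active, with $(k+\log^2F)\log F=o(d)$, and their strength $B$ is unbounded, with mean one and an exponential moment. We study all near-minimizers of the population objective as $d\to\infty$ and the penalty vanishes sufficiently slowly. If $k\ll d^{2/3}$, they recover the features' contributions at every width of at least $F$. If $k\gg d^{2/3}$, the normalized contribution error jumps from zero to one at the log-width $\log K_\star=\mathbb E[B^2]\,d/(2k)$. Beyond that point, a code on random directions unrelated to the features attains the optimal loss to first order. Recovery extends to unequal frequencies and deterministic directions under bounds on their coherence and spectral norm.

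## 1 Introduction

An SAE writes a hidden state as a nonnegative combination of learned directions (Bricken et al., 2023). It is used on the hypothesis that the state holds more features than dimensions, with many present at once (Elhage et al., 2022). The method therefore relies on its objective preferring those features in superposition.

There is reason to expect otherwise. When codes are chosen separately for each input, a sufficiently wide $L_1$ dictionary gives each data ray its own atom (Bach et al., 2008; Dorrell, 2026). Till (2024) argues that wide SAEs should likewise learn combinations of features.

Anonymous (2027) shows that the one-layer encoder can prevent this. That paper bounds each affine-ReLU response separately and obtains recovery at arbitrary width. Its $L_1$ guarantee needs orthonormal factors with balanced signs that sometimes occur alone. It leaves open a bound for one-sided features, and studies overcomplete recovery through experiments. Whether the encoder still protects features in superposition, and for how large a width, remains undetermined.

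We make three contributions.

- **A sharp phase diagram.** On random dictionaries, with independent unbounded strengths that have an exponential moment, we find the sparsity scale $d^{2/3}$ below which width is harmless. Above it we find the critical log-width with its exact constant (Theorem 1).
- **Recovery without signs, orthogonality or isolated occurrences.** Suppose the strengths are unbounded with finite variance, the directions are separated, and one spectral norm is small. Then any accurate SAE that uses no more activation than the source recovers the features (Theorem 2). Occurrences may be correlated through a context (Corollary 3).
- **The code that replaces the features.** Beyond the critical width, we construct a near-optimal SAE from random directions and show that every near-optimum has asymptotically maximal contribution error (Section 3.3).

## 2 What recovery means in superposition

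### 2.1 The source

Hidden states are

$$X=\sum_{i=1}^F\alpha_iw_i\in\mathbb R^d,\qquad \|w_i\|=1.$$

The strengths $\alpha_i$ are independent. With probability $p_i>0$, $\alpha_i$ is a copy of a positive variable $B$, and otherwise it is zero. Throughout,

$$\mathbb EB=1,\qquad \mathbb EB^2<\infty,\qquad \mathbb P(B>L)>0\ \text{ for every }L. \tag{1}$$

Exponential and half-normal strengths qualify. Three numbers summarize the source:

$$k=\sum_ip_i,\qquad \sigma^2=\Big\|\sum_ip_iw_iw_i^\top\Big\|_{\rm op},\qquad \mu=\max_{i\ne l}|w_i^\top w_l|.$$

We assume $k\ge1$. Note that $p_i\le\sigma^2$, and that $\sigma^2\approx k/d$ for evenly spread features. Limits are taken along a sequence of sources with the law of $B$ fixed. We write $a\ll b$ for $a=o(b)$.

### 2.2 The objective and the score

An SAE of width $K$ is

$$f(X)=b+\sum_{j=1}^Kd_jg_j(X),\qquad g_j(X)=(e_j^\top X+a_j)_+,\qquad\|d_j\|=1,$$

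with untied weights and free biases. Its loss is

$$\mathcal L=\tfrac12\mathbb E\|X-f\|^2+\lambda M,\qquad M=\sum_j\mathbb Eg_j.$$

Let $C_\lambda$ be the infimum over widths at most $K$, where $K=\infty$ allows every finite width. A sequence of SAEs is **near-optimal** if $\mathcal L\le C_\lambda+o(\lambda k)$. It is **accurate** if $\mathbb E\|X-f\|^2=o(k)$.

We use the mean-norm contribution error of Anonymous (2027), divided by the expected total strength $k$:

$$\operatorname{Err}=\min_\Omega\frac1k\sum_i\mathbb E\|\alpha_iw_i-v_i\|,\qquad v_i=\sum_j\Omega_{ij}d_jg_j.$$

The fixed shares satisfy $\Omega_{ij}\ge0$ and $\sum_i\Omega_{ij}\le1$. Error one is the score obtained by assigning no latents at all. That paper's activation budget, a consequence of the triangle inequality, gives

$$1-M/k\le\operatorname{Err}\le1. \tag{2}$$

## 3 What determines the safe width?

### 3.1 The phase diagram

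Define the critical width by

$$\log K_\star=\frac{\mathbb EB^2}{2}\cdot\frac dk.$$

For exponential strengths, $K_\star=e^{d/k}$.

**Theorem 1 (Sparsity and width decide recovery).** *Assume (1) and $\mathbb Ee^{sB}<\infty$ for some $s>0$. Let $p_i=k/F$, and draw the $w_i$ independently and uniformly from the sphere. Suppose*

$$F/d\to\infty,\qquad (k+\log^2F)\log F=o(d).$$

*Let $F\le K\le\infty$, and suppose $r=\lim\sqrt{\log K/\log K_\star}\in[0,\infty]$ exists. There are a sequence $\lambda_0\to0$ and sets of dictionaries with probability tending to one on which the following holds whenever $\lambda_0\ll\lambda\ll1$.*

*(a) If $k\ll d^{2/3}$ or $r<1$, then $C_\lambda/(\lambda k)\to1$ and every near-optimal sequence has $\operatorname{Err}\to0$.*

*(b) If $k\gg d^{2/3}$ and $r>1$, then $C_\lambda/(\lambda k)\to1/r$ and every near-optimal sequence has $\operatorname{Err}\to1$.*

Table 1: **Limiting contribution error under the assumptions of Theorem 1.**

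| | $r<1$ | $r>1$, including unlimited width |
|---|---|---|
| $k\ll d^{2/3}$ | 0 | 0 |
| $k\gg d^{2/3}$ | 0 | 1 |

In every cell, a width-$F$ encoder can compute the strengths with vanishing relative error. The failure therefore belongs to the objective. Since $\log K_\star\gg\log F$, all widths polynomial in $F$ lie on the recovery side.

### 3.2 Why one layer protects the features

The recovery mechanism needs neither random directions nor equal frequencies.

**Theorem 2 (Accurate and economical codes recover).** *Assume (1) and $\limsup\mu<1$. Suppose either $\sigma^2\sqrt k\to0$, with no limit on width, or $\sigma^2\log(KF)\to0$.*

*(a) Every accurate sequence has $\liminf M/k\ge1$.*

*(b) Every accurate sequence with $M/k\to1$ has $\operatorname{Err}\to0$, using disjoint groups determined by the decoder and generating directions.*

*(c) Suppose also that $B$ has an exponential moment, $K\ge F$, and $\eta=\sigma\sqrt{\log F}+\mu\log F\to0$. If $\eta^2\ll\lambda\ll1$, then $C_\lambda/(\lambda k)\to1$ and every near-optimal sequence has $\operatorname{Err}\to0$.*

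A latent saves activation by supplying several features at once. But a ReLU that responds to two features at ordinary strengths also responds to one of them at a larger strength. For rare features the second event is much more likely, so the latent pays mostly for inputs on which it saves nothing.

A latent could instead read very many features weakly. To control it, we replace a fraction of order $\varepsilon/\sqrt k$ of the strong occurrences by weak ones, preserving the mean. For small $\varepsilon$ the input law barely changes. Yet the mean of every convex response falls, at a rate given by its curvature. A nonnegative mean cannot fall below zero, which bounds the total curvature at any width. Appendix C turns this into a recovery statement on individual inputs.

Unboundedness cannot simply be dropped. For $B\equiv1$ and orthonormal directions, the response $(\sum_{i\in S}\alpha_i-\sum_{i\notin S}\alpha_i-|S|+1)_+$ detects the support $S$. These event latents give an exact code with $M\le\sqrt k$.

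**Corollary 3 (Correlated occurrences).** *Let the frequencies $p_i(\omega)$ depend on a random context $\omega$. Suppose that, given $\omega$, the source is as in Section 2.1 and the opening hypotheses of Theorem 2 hold uniformly in $\omega$. Then parts (a) and (b) hold with $k=\mathbb E\sum_ip_i(\omega)$.*

### 3.3 What wins above the critical width

Draw Gaussian vectors $z_j$ and give each one a high threshold. Stein's identity gives

$$\mathbb E_z\big[z(z^\top x-ts)_+\big]=\bar\Phi\big(ts/\|x\|\big)\,x, \tag{3}$$

where $\bar\Phi$ is the Gaussian upper tail. Random directions therefore reconstruct $x$ up to a gain that depends only on its norm. Let $s\approx\sqrt{k\,\mathbb EB^2}$ be the typical norm. Width $K$ supports $t\approx\sqrt{2\log K}$, and the activation needed is about $s\sqrt d/t$. This equals $k$ at $K=K_\star$.

The norm fluctuates by a relative amount $k^{-1/2}$, so the gain is stable when $t^2\ll\sqrt k$. Beating the features needs $t^2$ of order $d/k$. The two requirements are compatible when $k\gg d^{2/3}$.

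Appendix E proves that this construction works. Appendix D shows that no other code improves on it to first order. The main step is that one ReLU cannot both detect a particular feature and profit from a high threshold on the remaining ones.

## 4 Conclusion

For the sources of Theorem 1, the ordinary $L_1$ objective selects superposed features at every polynomial width, up to nearly linear sparsity. Below $k=d^{2/3}$ it does so at every width, although sparse coding with unrestricted inference would abandon them. Above that scale, crossing the critical width improves the loss and destroys contribution recovery. Reconstruction is accurate on both sides and does not reveal the change.

## A Where the proofs are, and what they cover

Appendix C proves Theorem 2(a,b) and Corollary 3. Appendix D sharpens the response bound on random dictionaries. Appendix E constructs the two competing codes and completes Theorems 1 and 2.

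The results are asymptotic and concern the population objective. We make no claim about training or finite samples. The error is averaged over features, so it may ignore features that carry a vanishing share of the total strength. Theorem 1 leaves open the case $r=1$ with $k\gtrsim d^{2/3}$, and the case $k\asymp d^{2/3}$ with $r>1$. We do not claim that the random code is the only near-optimum in part (b).

## B Relation to prior work

**Recovery guarantees.** The score, the activation budget, the event code and the idea of a width-free bound on each response come from Anonymous (2027). Its certificate is supported on isolated occurrences. Ours removes a feature from an otherwise typical input.

Geng et al. (2011) prove local optimality of overcomplete dictionaries. Cui et al. (2026) treat extreme sparsity, and Chen et al. (2026) analyze a bias-adaptation algorithm. Nelson et al. (2026) and Peng et al. (2026) impose restricted-isometry conditions on the learned dictionary. We control all near-minimizers of the unmodified $L_1$ objective.

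**Encoder access and diffuse codes.** Ivanitskiy et al. (2026) prove one-layer support recovery for $k\ll d/\log F$. Our faithful code uses the same Bernstein argument. Plascencia (2026) observes diffuse trained SAEs at small width and with bounded strengths, outside our assumptions.

**Tools.** The union bound over latents is the argument behind level-one inequalities (Talagrand, 1996), whose sharpness for halfspaces is studied by Keller & Klein (2019). Removal operators and their adjoints are standard for Poisson processes (Last & Penrose, 2017). Sprinkling comes from percolation theory. Sampling a network from an integral representation follows Barron (1993).

## C Bounding every response

### C.1 Conventions

Fix an accurate sequence with $M=O(k)$. We work in one of three regimes, each with a parameter $\varepsilon\to0$.

- **(R1)** $\sigma^2\sqrt k\to0$. Here $\varepsilon=(\sigma^2\sqrt k)^{1/2}$, and $K$ denotes the actual width.
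- **(R2)** $\sigma^2\log(KF)\to0$. Here $\varepsilon=\sqrt\sigma$.
- **(R3)** The source of Theorem 1, on the dictionaries of Appendix D.1, with $k\gg\sqrt d$ and $r<\infty$. Here $\varepsilon=\sqrt\sigma$ and $\sigma^2\log(KF)=O(1)$.

In each regime $\sigma\to0$ and $F\ge k/\sigma^2\to\infty$.

Fix $L$ with $\mathbb P(B\le L)>0$, and put $b_L=\mathbb E[B;B\le L]$. Feature $i$ is *weak* on $W_i=\{0<\alpha_i\le L\}$ and *strong* when $\alpha_i\ge2L$. Constants $C$ may depend on $L$ and the law of $B$. The limit along the sequence is always taken before limits in $L$ or other auxiliary parameters.

Write $T=\sum_jg_j$, $\Lambda=F^4$ and $\ell=\log(KF^{20})$. For a response $g$, define

$$\tilde g=\min(g,\Lambda),\qquad g^+=g-\tilde g,\qquad m=\mathbb Eg+\frac1{KF}.$$

The function $g^+$ is again an affine ReLU, and $\sum_jm_j=M+o(1)$. An event of probability at most $2e^{-\ell}$ is *exceptional*. It contributes at most $2mF^{-12}$ to the mean of $\tilde g|Y|$ whenever $|Y|\le F^3$.

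We write $g=\gamma(\sum_i\theta_i\alpha_i)$, where $\theta_i=w_i^\top e$ for a unit vector $e$, and $\gamma$ is nonnegative, nondecreasing and convex. We omit the latent index when only one latent is involved.

We use Bernstein's inequality in the following form (Boucheron et al., 2013, Theorem 2.10). Suppose independent $Y_i$ satisfy $\sum_i\mathbb E|Y_i|^q\le q!\,vc^{q-2}/2$ for all integers $q\ge2$. Then $|\sum_i(Y_i-\mathbb EY_i)|\le\sqrt{2vx}+cx$ outside probability $2e^{-x}$.

### C.2 A nearby source with little curvature

Let $\nu$ be the law of $B$. Put

$$h(b)=a_0\mathbf 1\{b\ge2L\}-\mathbf 1\{b\le L\},\qquad a_0=\frac{b_L}{\mathbb E[B;B\ge2L]}.$$

For convex Lipschitz $\varphi$ with $\varphi(0)=0$, the ratio $\varphi(b)/b$ is nondecreasing. Hence

$$\mathbb E[h(B)\varphi(B)]\ \ge\ \mathbb E\Big[\frac{B\varphi(2L)}{2L}-\varphi(B);B\le L\Big]\ \ge\ \tfrac12\mathbb E\big[\varphi(2B)-2\varphi(B);B\le L\big], \tag{C.1}$$

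and the last two integrands are nonnegative.

For $0\le\tau\le\varepsilon/\sqrt k$, let $\mathbb P_\tau$ be the product law under which $\alpha_i$ has law $p_i(1-\tau h)\nu$ on $(0,\infty)$, with the remaining mass at zero. Let $\alpha^{i\to b}$ denote $\alpha$ with coordinate $i$ replaced by $b$. With $B$ independent of $\alpha$, define

$$\kappa_i^\tau(g)=p_i\,\mathbb E_\tau\big[h(B)\big(g(\alpha^{i\to B})-g(\alpha^{i\to0})\big)\big].$$

By (C.1), $\kappa_i^\tau(g)\ge0$. Differentiating the product measure gives

$$\frac{d}{d\tau}\mathbb E_\tau g=-\sum_i\kappa_i^\tau(g).$$

Thus $\mathbb E_\tau g\le\mathbb Eg$, and the integral of $\sum_i\kappa_i^\tau(g)$ over $\tau$ is at most $\mathbb Eg$.

Set $\kappa_i=\kappa_i^\tau(g)+\kappa_i^\tau(g^+)$ and $\kappa=\sum_i\kappa_i$. Summing over latents and averaging over $\tau$, we can fix one $\tau$ with

$$\sum_j\kappa^j\le2M\sqrt k/\varepsilon. \tag{C.2}$$

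Write $\mathbb P'$ and $\mathbb E'$ for this law. Under it, feature $i$ is absent with probability at least $1/2$. Its weak and strong probabilities lie in $[p_i/C,Cp_i]$.

Let $\rho=d\mathbb P'/d\mathbb P$. Changing one coordinate changes $\log\rho$ by at most $C\tau$. Independence gives $\mathbb E\rho^2\le e^{C\tau^2k}\to1$. By Cauchy–Schwarz,

$$\mathbb P'(\log\rho>1)\to0,\qquad \mathbb EZ=\mathbb E'Z+o(k)\quad\text{whenever }0\le Z\le\textstyle\sum_i\alpha_i. \tag{C.3}$$

### C.3 Removing a feature

Define $D_i\Psi=\Psi(\alpha)-\Psi(\alpha^{i\to0})$. For a bounded function $\zeta$ that vanishes when $\alpha_i=0$, put

$$D_i^*\zeta=\zeta-\frac{\mathbf 1\{\alpha_i=0\}}{\mathbb P'(\alpha_i=0)}\,\mathbb E_i'\zeta,$$

where $\mathbb E'_i$ integrates only $\alpha_i$. Integrating that coordinate shows

$$\mathbb E'[\Psi D_i^*\zeta]=\mathbb E'[\zeta D_i\Psi]. \tag{C.4}$$

For $i\ne l$, the operators $D_i$ and $D_l^*$ commute. Two uses of (C.4) therefore give $\mathbb E'[D_i^*\zeta_i\,D_l^*\zeta_l]=\mathbb E'[D_l\zeta_i\,D_i\zeta_l]$. If $|\zeta_i|\le c$, it follows that

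$$\mathbb E'\Big\|\sum_iw_iD_i^*\zeta_i\Big\|^2\le Cc^2k+\sum_{i\ne l}|w_i^\top w_l|\,\mathbb E'|D_l\zeta_i\,D_i\zeta_l|. \tag{C.5}$$

The same identities hold under $\mathbb P$, by taking $\tau=0$.

The *influence* of feature $i$ on a response is

$$I_i=\mathbb E'\big[|D_i\tilde g|;W_i\big].$$

By monotonicity, $|D_i\tilde g|=\operatorname{sgn}(\theta_i)D_i\tilde g$, and likewise for $g$. We will use two comparisons:

$$\mathbb E'[g(\alpha^{i\to0});W_i]\le Cp_im, \tag{C.6}$$

$$\mathbb E'[\tilde g;W_i\cap W_l]\le Cp_l\,\mathbb E'[\tilde g;\alpha_i\ge2L]\qquad(i\neq l,\ \theta_i\ge\theta_l>0). \tag{C.7}$$

The first holds because $\alpha_i=0$ with probability at least $1/2$. The second holds because $\theta_i\alpha_i+\theta_l\alpha_l$ is at most $2L\theta_i$ on $W_i\cap W_l$, and at least $2L\theta_i$ when $i$ is strong.

For a set $A$ of features, let $I_A$, $p_A$ and $\kappa_A$ denote sums over $A$. Let $N_A$ count the active features in $A$, and put $n_A=\mathbb E'[\tilde gN_A]+p_Am$. If $p_A\le\ell$, Bernstein's inequality gives $N_A\le C\ell$ outside an exceptional event, so $n_A\le C\ell m$.

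**Lemma C.1 (One response serves one rare feature at a time).** *For every $A$,*

$$I_A\le m+C\sqrt{p_A\,m\,\min\{m+\kappa_A,\ n_A\}}.$$

*Proof.* First suppose the $\theta_i$, $i\in A$, share a sign $\varsigma$. Put $J=\sum_{i\in A}\mathbb E'[|D_ig|;W_i]\ge I_A$ and $\Xi=\sum_{i\in A}D_i^*\mathbf 1_{W_i}$. By (C.4), $J=\varsigma\,\mathbb E'[g\Xi]$. Hence $J^2\le m\,\mathbb E'[g\Xi^2]$.

By (C.6), the diagonal terms of $\mathbb E'[g\Xi^2]$ sum to at most $\varsigma J+Cp_Am$. The $(i,l)$ term equals $\mathbb E'[D_iD_lg;W_i\cap W_l]$. Displaying only coordinates $i$ and $l$, convexity gives

$$D_iD_lg\le\tfrac12\big[g(2\alpha_i,0)-2g(\alpha_i,0)+g(0,0)\big]+\tfrac12\big[g(0,2\alpha_l)-2g(0,\alpha_l)+g(0,0)\big].$$

Second differences are nonnegative, so fixing the other coordinate at zero at most doubles their mean. By (C.1), the $(i,l)$ term is at most $C(p_l\kappa_i+p_i\kappa_l)$. Therefore

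$$J^2\le\varsigma mJ+Cp_Am(m+\kappa_A).$$

Solving for $J$ produces a leading term $m$ only when $\varsigma=1$. Splitting a general $A$ by sign proves the first bound.

For the second bound, features with $\theta_i\le0$ contribute at most $Cp_Am\le C\sqrt{p_Amn_A}$, by (C.6). The others contribute at most $x=\mathbb E'[\tilde g\,\Xi']$, where $\Xi'$ counts the weak ones among them. Cauchy–Schwarz and (C.7) give $x^2\le m(x+Cp_An_A)$. ∎

**Lemma C.2 (Weighted influences).** *If $u\in[-1,1]^F$ and $\sum_ip_iu_i^2\le s^2$, then*

$$\sum_i|u_i|I_i\le2\|u\|_\infty m+C\min\Big\{(s^2\sqrt k)^{1/3}m+s\sqrt{m\kappa},\ \big(s\sqrt\ell+F^{-1}\big)m\Big\}.$$

*Proof.* For $q\ge0$, let $A_q=\{i:2^{-q-1}<|u_i|/\|u\|_\infty\le2^{-q}\}$ and $s_q^2=\sum_{A_q}p_iu_i^2$. Lemma C.1 bounds the sum by

$$2\|u\|_\infty m+C\sum_qs_q\big(m+\sqrt{m\kappa_{A_q}}\big).$$

The first bound follows from $s_q\le s^{2/3}(2^{-q}\sqrt k)^{1/3}$ and Cauchy–Schwarz.

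For the second bound, first take the coordinates with $|u_i|\le s/\sqrt\ell$. They contribute $\mathbb E'[\tilde gY]$, where $Y=\sum|u_i|\operatorname{sgn}(\theta_i)D_i^*\mathbf 1_{W_i}$ is a sum of independent centered terms. Outside an exceptional event, $|Y|\le Cs\sqrt\ell$.

The remaining coordinates have total frequency at most $\ell$. Their dyadic classes therefore satisfy $\sum_qn_{A_q}\le C\ell m$. Apply the second bound of Lemma C.1 and Cauchy–Schwarz. ∎

In (R1), (C.2) gives $\sum_j\sigma\sqrt{m_j\kappa^j}=O(\sqrt\varepsilon\,k)=o(k)$. Consequently, in all three regimes and for any unit vectors $y_j$,

$$\sum_j\sum_i|w_i^\top y_j|\,I_i^j=O(k). \tag{C.8}$$

### C.4 What accurate reconstruction requires

Put $u_i^j=w_i^\top d_j$, and let $i(j)$ be the first index maximizing $|u_i^j|$. Assign latent $j$ to feature $i(j)$ if $u^j_{i(j)}>0$, and leave it unassigned otherwise. For these groups,

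$$H_i:=w_i^\top v_i=\sum_{j:\,i(j)=i}(u_i^j)_+\,g_j.$$

Define $\tilde H_i$ in the same way from the $\tilde g_j$. We use the cutoffs

$$\chi_i=\mathbf 1_{W_i}\cdot\min\{1,(2-\log\rho)_+\}\cdot\mathbf 1\{T(\alpha)\le\Lambda,\ T(\alpha^{i\to0})\le\Lambda\}.$$

Markov's inequality gives $\mathbb P'(T>\Lambda)\le M/\Lambda$. Together with (C.3) and Cauchy–Schwarz, this yields $\sum_i\mathbb E'[\mathbf 1_{W_i}-\chi_i]=o(k)$.

**Lemma C.3 (Reconstruction follows removals).** *For $\zeta_i=\chi_i$, and also for $\zeta_i=\chi_i\min\{1,(\alpha_i-\tilde H_i)_+\}$,*

$$\sum_i\mathbb E'[\zeta_i\alpha_i]=\sum_j\sum_iu_i^j\,\mathbb E'[\zeta_iD_i\tilde g_j]+o(k).$$

*Proof.* Let $\phi=\sum_iw_iD_i^*\zeta_i$. Where $\zeta_i\ne0$, we have $D_ig_j=D_i\tilde g_j$. By (C.4), the difference between the two sums is $\mathbb E'[\phi^\top(X-f)]$. The field $\phi$ vanishes where $\log\rho>3$, so the square of this difference is at most

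$$C\,\mathbb E\|X-f\|^2\;\mathbb E'\|\phi\|^2.$$

It remains to show $\mathbb E'\|\phi\|^2=O(k)$. The product $D_l\zeta_i\,D_i\zeta_l$ vanishes outside $W_i\cap W_l$. By (C.5) and symmetry, it suffices to bound

$$\sum_{i\ne l}|w_i^\top w_l|\,\mathbb E'\big[(D_l\zeta_i)^2;W_i\cap W_l\big].$$

Each factor of $\zeta_i$ lies in $[0,1]$, so $(D_l\zeta_i)^2\le C(|D_l\tilde H_i|+\tau^2+\mathbf 1_{O_{il}})$. Here $O_{il}$ is the event that $T>\Lambda$ after setting some subset of the coordinates $\{i,l\}$ to zero. Its probability is at most $9M/\Lambda$.

The first term sums to $O(k)$ by (C.8) with $y_j=w_{i(j)}$. The second sums to $O(\tau^2k^2)=o(k)$. The third sums to $O(F^2M/\Lambda)=o(k)$. ∎

The choice $\zeta_i=\chi_i$ gives

$$kb_L\le\sum_j\sum_i|u_i^j|I_i^j+o(k). \tag{C.9}$$

### C.5 From influences to contributions

For $\delta\in(0,1)$, let $A_j=\{i:|u_i^j|>\delta\}$.

**Proposition C.4 (Strict cost implies recovery).** *Suppose $\limsup\mu<1$. Suppose there is $c>0$ such that, for all large $L$ and all $\delta$,*

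$$\sum_j\Big[I^j_{A_j}+(1+c)\sum_{i\notin A_j}|u_i^j|I_i^j\Big]\le(1+4\delta)M+o(k). \tag{C.10}$$

*Then $\liminf M/k\ge1$. If $M/k\to1$, the groups above have contribution error tending to zero.*

*Proof.* For $i\ne l$, we have $(u_i^j)^2+(u_l^j)^2\le1+\mu$. Hence $|u_i^j|\le\sqrt{(1+\mu)/2}$ for $i\ne i(j)$. Decrease $c$ so that $(1+c)|u_i^j|\le1$ for these indices.

Split the double sum in (C.9) into $U$, the terms with $i=i(j)$, and $V$, the rest. Then $U+(1+c)V$ is at most the left side of (C.10), and it does not depend on $\delta$. Therefore

$$kb_L+cV\le M+o(k). \tag{C.11}$$

Letting $L\to\infty$ proves the first claim.

Now suppose $M/k\to1$, and use the second test in Lemma C.3. For $|u|\le1$, we have $uD_i\tilde g\le u_+\tilde g+g(\alpha^{i\to0})$. Applying this to the terms with $i=i(j)$ and using (C.6) gives

$$\sum_i\mathbb E'[\zeta_i(\alpha_i-\tilde H_i)]\le V+o(k).$$

Put $Z=\sum_i(\alpha_i-H_i)_+$. For $\vartheta\in(0,1)$ and $y\ge0$, we have $y\le\vartheta+y\min(1,y)/\vartheta$. Also $H_i=\tilde H_i$ where $\chi_i>0$. Thus (C.3) and (C.11) give

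$$\limsup\frac{\mathbb EZ}{k}\le\vartheta+\frac{1-b_L}{c\vartheta}+(1-b_L).$$

The variable $Z$ does not depend on $L$ or $\vartheta$. Let $L\to\infty$ and then $\vartheta\to0$ to obtain $\mathbb EZ=o(k)$.

Since $k-\mathbb EZ\le\sum_i\mathbb EH_i\le M$, we have $\sum_i\mathbb EH_i=k+o(k)$. It follows that $\sum_i\mathbb E|\alpha_i-H_i|=o(k)$. Finally, $1-u^2\le2(1-u)$ and Cauchy–Schwarz give

$$\sum_i\mathbb E\|v_i-H_iw_i\|\le\Big[2M\Big(M-\sum_i\mathbb EH_i\Big)\Big]^{1/2}=o(k).\qquad∎$$

*Proof of Theorem 2(a,b).* By passing to subsequences, we may assume $M=O(k)$. We have $p_{A_j}\le\sigma^2/\delta^2$. In (R1) or (R2), Lemma C.1 therefore gives $\sum_jI^j_{A_j}\le M+o(k)$. Lemma C.2 with $s=\sigma$ gives $\sum_j\sum_{i\notin A_j}|u_i^j|I_i^j\le2\delta M+o(k)$. Thus (C.10) holds with $c=1$. ∎

*Proof of Corollary 3.* Weight each context by $k(\omega)/k$. Under this weighting, the conditional squared error divided by $k(\omega)$ tends to zero in probability. Theorem 2 applies along every sequence of contexts, so its conclusions are uniform. In particular, $(1-M(\omega)/k(\omega))_+\to0$ in probability and in mean. This proves (a).

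If $M/k\to1$, then $M(\omega)/k(\omega)\to1$ in mean. The groups do not depend on $\omega$. Their conditional error tends to zero in probability by Theorem 2(b). It is bounded by $1+M(\omega)/k(\omega)$, so it also tends to zero in mean. ∎

## D The exact cost of a high threshold

### D.1 Properties of random directions

We use two standard estimates (Vershynin, 2018, Theorems 4.6.1 and 8.3.23). For $F\ge d$ independent isotropic subgaussian vectors, the expected operator-norm error of the sample second-moment matrix is $O(\sqrt{d/F})$. The expected largest error of their empirical measure on halfspaces has the same order.

Combine these with the spherical cap bound and the Gaussian limit of a spherical coordinate. On sets of dictionaries with probability tending to one,

$$\Big\|\frac dF\sum_iw_iw_i^\top-\mathrm{Id}\Big\|_{\rm op}\to0,\qquad\mu\le C\sqrt{\frac{\log F}{d}},$$

and the empirical distribution function of $\sqrt d\,w_i^\top e$ converges to the standard normal one, uniformly over unit $e$.

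Write $p=k/F$, and note that $\sigma^2\sim k/d$. Subtract the truncated second moment from the full one, and use the Gaussian fourth moment. For fixed $R$ and uniformly in $e$, this gives

$$\sum_{i:\,|w_i^\top e|>R/\sqrt d}p\,(w_i^\top e)^2\le\Big(\frac3{R^2}+o(1)\Big)\sigma^2. \tag{D.1}$$

Moreover, at least $F/7$ indices have $w_i^\top e\ge1/\sqrt d$.

### D.2 A response cannot use both mechanisms

Work in (R3), where $2\sigma^2\ell\to r^2\,\mathbb EB^2$ and $\ell/\sqrt d\to0$. Define

$$x_j=\sum_{i\in A_j}\mathbb E'[\tilde g_j;W_i],\qquad M_c=\sum_jx_j,\qquad r_L=r\,b_L\sqrt{\frac{\mathbb EB^2}{\mathbb E[B^2;B\le L]}}.$$

The quantity $M_c$ is the activation committed to weak features that are aligned with the decoder. Note that $r_L\to r$ as $L\to\infty$.

**Proposition D.1 (Two uses of one budget).** *In (R3), $\sum_jI^j_{A_j}\le M_c+o(k)$ and $M_c\le M+o(k)$. Furthermore,*

$$\sum_j\sum_{i\notin A_j}|u_i^j|I_i^j\le r_L(M-M_c)+2\delta M+o(k).$$

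*Proof.* Fix $R\ge1$ and one latent. Constants $C$ may now depend on $\delta$ and $r$, but not on $R$. All estimates are uniform over latents.

Any set $A'$ satisfies $\sum_{A'}u_i^2\le1+|A'|\mu$. Hence $|A|\le2/\delta^2$ eventually. By (C.6), $I_A\le x+o(m)$, which proves the first claim. Define

$$A^*=\{i\in A:\theta_i\ge R\sigma^2\},\qquad\mathcal B=\{l:|u_l|\le R/\sqrt d,\ |\theta_l|\le R^2/\sqrt d\}.$$

Eventually $A$ and $\mathcal B$ are disjoint.

**Step 1: Intermediate coordinates contribute little.** At most $(1+o(1))F/R^4$ indices have $|\theta_l|>R^2/\sqrt d$. Together with (D.1), this gives $\sum_{l\notin A\cup\mathcal B}pu_l^2\le5\sigma^2/R^2$. By Lemma C.2,

$$\sum_{l\notin A\cup\mathcal B}|u_l|I_l\le\big(2\delta+C/R+o(1)\big)m. \tag{D.2}$$

**Step 2: A small encoder weight cannot detect a feature.** Let $i\in A\setminus A^*$, $S=\sum_{l\ne i}\theta_l\alpha_l$ and $\tilde\gamma=\min(\gamma,\Lambda)$. Then

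$$\mathbb E'[\tilde g;W_i]\le Cp\,\mathbb E'\tilde\gamma(S+LR\sigma^2).$$

At least $F/8$ indices $l\ne i$ have $\theta_l\ge1/\sqrt d$. Independently activate each absent one with probability $\pi=32Rp/\sqrt d$, drawing its strength from $B$ conditioned on $B\ge2L$. Call the resulting product law $\mathbb P''$.

Since $p\to0$ and $\ell=o(F)$, at least $F/16$ of these features are absent outside an exceptional event. The number added then has conditional mean at least $2Rk/\sqrt d\to\infty$. With conditional probability at least $1/2$, at least $Rk/\sqrt d$ are added. This raises $S$ by at least $2LRk/d\ge LR\sigma^2$. Hence

$$\mathbb E'\tilde\gamma(S+LR\sigma^2)\le2\,\mathbb E''\tilde\gamma(S)+o(m).$$

At each modified coordinate, the likelihood ratio of $\mathbb P''$ to $\mathbb P'$ is $1-\pi$ at zero, $1+O(R/\sqrt d)$ on strong values, and one elsewhere. Under $\mathbb P''$, the total log-likelihood ratio is therefore a sum of independent terms of size $O_R(1/\sqrt d)$, with total variance $O_R(k/d)$. Its mean is at most the sum of the coordinate $\chi^2$ divergences, which is also $O_R(k/d)$.

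Outside a $\mathbb P''$-exceptional event, Bernstein's inequality bounds this sum by $O_R(k/d+\sqrt{\ell k/d}+\ell/\sqrt d)=O_R(1)$. Since $\mathbb E'\tilde\gamma(S)\le2m$, we obtain $\mathbb E''\tilde\gamma(S)=O_R(m)$. Thus

$$\mathbb E'[\tilde g;W_i]=O_R(pm)=o(m)\qquad(i\in A\setminus A^*). \tag{D.3}$$

**Step 3: Small coordinates act linearly.** Put $a=b_L/\mathbb E[B^2;B\le L]$, so that $\mathbb E[(1-aB)B;B\le L]=0$. We may therefore subtract the chord $B\varphi(2L)/(2L)$ from $\varphi(B)$ inside $\mathbb E[(1-aB)\varphi(B);B\le L]$. By (C.1), this expectation is at most $C\,\mathbb E[h(B)\varphi(B)]$ in absolute value. Applying this to $g$ and $g^+$ gives

$$\big|\mathbb E'[(1-a\alpha_l)D_l\tilde g;W_l]\big|\le C\kappa_l.$$

Consequently,

$$\sum_{l\in\mathcal B}|u_l|I_l\le\mathbb E'[\tilde gY]+\frac{CR\kappa}{\sqrt d},\qquad Y=a\sum_{l\in\mathcal B}|u_l|\operatorname{sgn}(\theta_l)\,D_l^*(\alpha_l\mathbf 1_{W_l}). \tag{D.4}$$

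The summands of $Y$ are independent, centered and of size $O(R/\sqrt d)$. Their total variance is at most $(1+o(1))\sigma^2b_L^2/\mathbb E[B^2;B\le L]$. Hence $|Y|\le r_L+o(1)$ outside an exceptional event.

**Step 4: A large encoder weight cancels the gain from $Y$.** Let $i\in A^*$ and $l\in\mathcal B$, and let $S'$ be the sum of $\theta_q\alpha_q$ over $q\ne i,l$. Since $k\gg\sqrt d$, eventually $|\theta_l|\le\theta_i/2$.

On $W_i\cap W_l$, both arguments of $\gamma$ in $D_lg$ are at most $S'+\frac32L\theta_i$. Up to that point, convexity and nonnegativity bound the slope of $\gamma$ by $2\gamma(S'+2L\theta_i)/(L\theta_i)$. Therefore

$$|D_l\tilde g|\le2\frac{|\theta_l|}{\theta_i}\,\gamma(S'+2L\theta_i).$$

Inputs with $i$ strong and $l$ absent show that $p\,\mathbb E'\gamma(S'+2L\theta_i)\le Cm$. Apply (C.4) with $\Psi=\tilde g\mathbf 1_{W_i}$ to obtain

$$\big|\mathbb E'[\tilde gY;W_i]\big|\le\frac{Cm}{\theta_i}\sum_lp|u_l||\theta_l|\le\frac{Cm\sigma^2}{\theta_i}\le\frac{Cm}R. \tag{D.5}$$

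**Step 5: Combining the two uses.** Let $\Xi=\sum_{i\in A^*}\mathbf 1_{W_i}$. By (C.7), $\mathbb E'[\tilde g\,\Xi(\Xi-1)]=O(pm)$. By (D.3), $\mathbb E'[\tilde g\,\Xi]=x+o(m)$. Hence

$$0\le\mathbb E'[\tilde g(1-\Xi)^2]\le m-x+o(m),$$

which proves the second claim.

Write $Y=Y(1-\Xi)+Y\Xi$. Since $\Xi$ is an integer, $|1-\Xi|\le(1-\Xi)^2$. Step 3 and (D.5) now give

$$\mathbb E'[\tilde gY]\le r_L(m-x)+\big(C/R+o(1)\big)m.$$

Insert this in (D.4), add (D.2), and sum over latents. By (C.2), the curvature terms total $O(RM\sigma/\varepsilon)=o(k)$. The final claim does not involve $R$, so let $R\to\infty$. ∎

## E The competing codes and the main theorems

Throughout this appendix, $B$ has an exponential moment. Write $\bar X=X-\mathbb EX$ and $\bar\alpha_i=\alpha_i-p_i$.

### E.1 The faithful code

**Proposition E.1.** *If $\eta=\sigma\sqrt{\log F}+\mu\log F\to0$ and $\sigma\to0$, some width-$F$ SAE has $\mathbb E\|X-f\|^2\le C\eta^2k$ and $M\le k+o(1)$.*

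*Proof.* The interference

$$\Delta_i=w_i^\top\bar X-\alpha_i=\sum_{l\ne i}(w_i^\top w_l)\bar\alpha_l-p_i$$

does not depend on $\alpha_i$. Let $\eta'$ be a large constant multiple of $\eta$. Bernstein's inequality gives $\max_i|\Delta_i|\le\eta'$ outside probability $F^{-20}$.

Take $d_i=w_i$, $b=0$ and $g_i=(w_i^\top\bar X-\eta')_+$. The fourth moments of $\sum_ig_i$ and $\|X-f\|$ are $O(F^4)$. The excluded event therefore contributes $O(F^{-8})$ to both claimed bounds. This is negligible, since $\sigma^2\ge1/F$.

On the complementary event, $g_i\le\alpha_i$ and $X-f=\sum_iw_i\zeta_i$, where

$$\zeta_i=\min\{\alpha_i,\ 2\eta',\ (\eta'-\Delta_i)_+\}.$$

We have $|D_l\zeta_i|\le|w_i^\top w_l|\alpha_l$. Under $\mathbb P$, (C.5) gives $\mathbb E\|\sum_iw_iD_i^*\zeta_i\|^2\le C\eta^2k+\sigma^2k$. Also $|\zeta_i-D_i^*\zeta_i|\le C\eta p_i$. The inequality $\|\sum_ic_iw_i\|^2\le\sigma^2\sum_ic_i^2/p_i$ bounds the squared norm of this remainder by $C\sigma^2\eta^2k$. ∎

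*Proof of Theorem 2(c).* By Proposition E.1, a near-optimal sequence has $\mathcal L\le(1+o(1))\lambda k$. It is therefore accurate, with $M\le(1+o(1))k$. Apply parts (a) and (b). ∎

### E.2 The featureless code

**Proposition E.2.** *In the setting of Theorem 1, suppose $k\gg d^{2/3}$ and $0<r<\infty$. With probability tending to one over the dictionary, there is an accurate width-$K$ SAE with $M\le(1/r+o(1))k$.*

*Proof.* Define $t$ by $K\bar\Phi(t)=k\log d$, and put $s^2=\sum_i\operatorname{Var}\alpha_i\sim k\,\mathbb EB^2$. Since $\log K\gg\log d$,

$$t^2\sim2\log K\sim r^2\,\mathbb EB^2\,d/k,\qquad t^4=o(k).$$

For independent $z_j\sim N(0,\mathrm{Id})$, take

$$b=\mathbb EX,\qquad d_j=\frac{z_j}{\|z_j\|},\qquad g_j=\frac{\|z_j\|}{K\bar\Phi(t)}\,(z_j^\top\bar X-ts)_+.$$

Put $Q=\|\bar X\|^2/s^2$, $t'=t/\sqrt Q$ and $\Gamma=\bar\Phi(t')/\bar\Phi(t)$. By (3), $\mathbb E_zf=\mathbb EX+\Gamma\bar X$.

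For a standard normal $G$, the overshoot above $t'$ is stochastically dominated by $|G|$, and also by an exponential variable of rate $t'$. Moreover, $\mathbb E[G(G-t')_+]=\bar\Phi(t')$. Splitting $z_j$ along $\bar X$ and its orthogonal complement gives

$$\mathbb E_z\sum_jg_j\le\Gamma s\Big(\frac{\sqrt d\,Q}{t}+\sqrt Q\Big),\qquad\mathbb E_z\|f-\mathbb E_zf\|^2\le\frac{\Gamma s^2}{k\log d}\Big(\frac{2dQ^2}{t^2}+10Q\Big). \tag{E.1}$$

In the next two paragraphs, expectations include the random dictionary.

**The gain converges.** We have $\mathbb EQ=1$ and $\operatorname{Var}\|\bar X\|^2\le Ck+2s^4/d=O(k)$. Thus $Q-1=O_{\mathbb P}(k^{-1/2})$. The Gaussian hazard rate at $y\ge0$ is at most $y+1$, so

$$|\log\Gamma|\le(1+\max(t,t'))\,|t-t'|.$$

Since $t^2\ll\sqrt k$, it follows that $\Gamma\to1$ in probability.

**The gain has bounded moments.** Write $\sqrt Q=\xi_1\xi_2$, where $\xi_1=\|\bar\alpha\|/s$ and $\xi_2=\|\bar X\|/\|\bar\alpha\|$. The hazard bound gives

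$$\log\Gamma\le2t^2(1-Q^{-1/2})_+\le2t^2\big[\min\{1,(\xi_1^2-1)_+\}+(\xi_2-1)_+\big].$$

Fix $q>0$. Represent $w_i=G_i/\|G_i\|$ with standard Gaussian vectors $G_i$. Then $\mathbb E[G_i\mid w_i]=c_dw_i$, where $c_d=\mathbb E\|G_1\|\sim\sqrt d$. Given $\alpha$, Jensen's inequality bounds the mean of any increasing convex function of $\xi_2$ by its mean at $\|G_1\|/c_d$. Gaussian concentration of the norm then yields

$$\mathbb E\big[e^{qt^2(\xi_2-1)_+}\mid\alpha\big]\le1+e^{q^2t^4/(2c_d^2)}=O(1).$$

For $\xi_1$, put $y_i=\min(\bar\alpha_i^2,2s^2)$ and $\beta=qt^2/s^2=o(k^{-1/2})$. Then

$$\min\{1,(\xi_1^2-1)_+\}\le\Big(\sum_iy_i/s^2-1\Big)_+.$$

Also $\beta y_i\le\sqrt2\,\beta s|\bar\alpha_i|=o(1)|\bar\alpha_i|$. The exponential moment of $B$ therefore gives $\mathbb Ee^{\beta y_i}\le\exp(\beta\,\mathbb E\bar\alpha_i^2+C\beta^2p)$. By independence,

$$\mathbb E\exp\Big(\beta\Big(\sum_iy_i-s^2\Big)\Big)\le e^{C\beta^2k}=O(1).$$

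Every fixed moment of $\Gamma$ is thus bounded. The same holds for $Q$, by the Gaussian comparison and by expanding powers of $\sum_i\bar\alpha_i^2$.

**Choosing the network.** Uniform integrability gives

$$\mathbb E[(\Gamma-1)^2Q]\to0,\qquad\mathbb E|\Gamma Q-1|\to0,\qquad\mathbb E[\Gamma(1+Q^2)]=O(1).$$

Recall that $d/t^2=O(k)$ and $s\sqrt d/t\sim k/r$. Apply Markov's inequality over the dictionary and use (E.1). There is $\epsilon\to0$ such that, with probability tending to one,

$$\mathbb E_zM\le(1/r+\epsilon)k,\qquad\mathbb E_z\mathbb E\|X-f\|^2\le\epsilon^2k.$$

Choose the $z_j$ so that $M+\epsilon^{-1}\mathbb E\|X-f\|^2$ is at most its mean. ∎

### E.3 Proof of Theorem 1

Restrict to the dictionaries of Appendix D.1. On them $\eta\to0$, because $(k+\log^2F)\log F=o(d)$.

**Part (a).** Let $\lambda_0=(k+\log^2F)\log F/d$. By Proposition E.1, every near-optimal sequence is accurate and has $M\le(1+o(1))k$. If $k\ll d^{2/3}$, then $\sigma^2\sqrt k\to0$ and Theorem 2 applies.

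Now suppose $r<1$. Every subsequence has a further subsequence on which $k=O(\sqrt d)$ or $k\gg\sqrt d$. The first case was just covered. In the second, choose $c\in(0,1]$ with $(1+c)r_L\le1$ for all large $L$. Proposition D.1 bounds the left side of (C.10) by

$$M_c+(1+c)r_L(M-M_c)+4\delta M+o(k)\le(1+4\delta)M+o(k).$$

Proposition C.4 gives $M/k\to1$ and $\operatorname{Err}\to0$. Since $\mathcal L\ge\lambda M$, also $C_\lambda/(\lambda k)\to1$.

**Part (b) with $r<\infty$.** Restrict further to the dictionaries of Proposition E.2. Let $\lambda_0\to0$ bound the squared error of its code divided by $k$. Every near-optimal sequence then has $\mathcal L\le(1/r+o(1))\lambda k$. It is therefore accurate, with $M\le(1/r+o(1))k$.

Take $L$ large enough that $r_L>1$. By (C.9) and Proposition D.1,

$$kb_L+(r_L-1)M_c\le(r_L+2\delta)M+o(k). \tag{E.2}$$

Dropping $M_c$, and letting $\delta\to0$ and $L\to\infty$, gives $M/k\to1/r$. Hence $C_\lambda/(\lambda k)\to1/r$, and the featureless code is near-optimal. Keeping $M_c$ in (E.2) gives

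$$\limsup\frac{M_c}k\le\frac{r_L/r-b_L+2\delta}{r_L-1}. \tag{E.3}$$

For any admissible $\Omega$, put $Z=\sum_i\mathbf 1_{W_i}\min\{\alpha_i,|w_i^\top v_i|\}$. Projection onto $w_i$ shows

$$\sum_i\mathbb E\|\alpha_iw_i-v_i\|\ge kb_L-\mathbb EZ.$$

When $T\le\Lambda$, the constraint on the shares gives $Z\le\delta T+\sum_j\sum_{i\in A_j}\tilde g_j\mathbf 1_{W_i}$. Otherwise $Z\le LF$, on an event of $\mathbb P'$-probability at most $M/\Lambda$. By (C.3),

$$\mathbb EZ\le\delta M+M_c+o(k),$$

uniformly in $\Omega$. Apply (E.3), then let $\delta\to0$ and $L\to\infty$. This proves $\operatorname{Err}\to1$.

**Part (b) with $r=\infty$.** Apply Proposition E.2 at smaller widths, with parameters $r'=1,2,\dots$. A diagonal choice gives an accurate code with $M=o(k)$. Let $\lambda_0\to0$ bound its squared error divided by $k$. Then $C_\lambda=o(\lambda k)$, so every near-optimal sequence has $M=o(k)$. Equation (2) gives $\operatorname{Err}\to1$. ∎
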